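\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\mbf}[1]{{\mathbf #1}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\T}{\mathcal{T}}
\newcommand{\TT}{\mathbb{T}^2}
\newcommand{\HH}{\mathcal{H}^1}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\negl}{O(K^{-\infty})}

\title{Structured low-rank recovery of piecewise smooth images:\\ the Mumford--Shah limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the continuous domain energies minimized by structured low-rank image recovery. These methods penalize the singular values of a multifold Toeplitz matrix formed from the Fourier coefficients of the image gradient. Their theory has rested on the hypothesis that the edges lie in the zero set of a trigonometric polynomial. We drop this hypothesis and compute the $\Gamma$-limits of the penalties, as the filter size grows, on all real square integrable images. The rank penalty with a Frobenius tolerance and the log-determinant penalty converge to the Mumford--Shah functional, with edge length measured by the width of the filter support. The nuclear norm converges to total variation. For circular filters we also find the limits of general concave penalties, including the Schatten-$p$ quasi-norms. This yields convergence of the reconstructions for arbitrary samples and data, and a Kronecker theorem for images: approximate low rank characterizes piecewise constant images, and the least attainable rank is asymptotically the filter size times the edge length. Finally, we show that the incoherence measure in the known recovery guarantees grows faster than any power of the filter size whenever the edges lie strictly inside the field of view.
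\end{abstract}

\noindent\textbf{Index Terms---} Structured Low-Rank Matrix Completion, Annihilating Filters, Mumford--Shah Functional, Total Variation, $\Gamma$-Convergence.

\section{INTRODUCTION}

Kronecker's theorem identifies the rank of a Hankel matrix with the number of exponentials in the sequence that generates it. This equivalence underlies Prony's method, finite rate of innovation sampling \cite{vetterli}, and the recovery of Diracs by structured matrix completion \cite{chenchi}. Ongie, Biswas and Jacob \cite{icip,tsp}, building on \cite{siam}, carried one direction of it over to images. If an image is piecewise constant and its edges are the zeros of a trigonometric polynomial, then a Toeplitz lifting of its gradient has low rank, and the rank is governed by the degree of the polynomial. Under an incoherence condition, they proved that nuclear norm minimization recovers such an image from random Fourier samples.

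This theory leaves open what the method does outside the algebraic model. The degree of a curve is destroyed by small perturbations, and real images are not piecewise constant. Model mismatch, raised as a problem in \cite{icip}, is treated in \cite{tsp} as small noise around an ideal image. The extension to piecewise polynomial images in \cite{cclw} keeps the algebraic hypothesis on the edges. Yet the method works well on real data \cite{review}, often with non-convex penalties that the guarantees do not cover, such as Schatten-$p$ quasi-norms and the log-determinant \cite{giraf}. Related methods penalize the distance to a low-rank matrix \cite{loraks}. To our knowledge it has not been known what any of these penalties measures in a general image, or whether approximate low rank implies anything about edges.

This paper answers both questions in the limit of large filters. We prove that the rank and log-determinant penalties converge to the Mumford--Shah functional \cite{ms}, and that the nuclear norm converges to total variation. Thus the stable content of low rank is the \emph{length} of the edge set, not its degree. Limits of this kind are known for finite differences \cite{chambolle,gobbino,morini} and for wavelet frames \cite{cdos,cds}, where the energy is a sum of local terms. Here it is a non-convex function of the spectrum of a dense matrix. Szeg\H{o}-type theorems, including those for measures on submanifolds \cite{uribe}, describe such spectra for a fixed symbol. They do not suffice, because a minimizer changes with the filter size and could use structure at the scale of a pixel to lower the rank. Our main contribution is a sharp lower bound that rules this out.

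\section{Theory}

\subsection{Signal Model: 2-D Piecewise Smooth Images}

An \emph{image} is a real-valued function $g\in L^2(\TT)$, where $\TT=\mathbb R^2/\mathbb Z^2$. We write $e_{\mbf k}(\mbf r)=e^{j2\pi \mbf k\cdot\mbf r}$ and $\hat g[\mbf k]=\int g\,\overline{e_{\mbf k}}$. If $f$ has bounded variation, its gradient is a measure with the decomposition \cite{afp}
\begin{equation}
Df=\underbrace{\nabla f\,d\mbf r+D^cf}_{D^df}+[f]\,\bs\nu\,\HH|_{S_f}.
\end{equation}
Here $S_f$ is the edge (jump) set, $\bs\nu$ its unit normal, $[f]>0$ the height of the jump, $\HH$ arc length, and $D^cf$ the Cantor part. One writes $f\in SBV$ if $D^cf=0$. We call $f$ \emph{piecewise constant} if $D^df=0$.

Fix a compact convex set $\Lambda=-\Lambda\subset\mathbb R^2$ of area $|\Lambda|>0$, the shape of the filter, and a constant $C_0$. For each integer $K\ge2$ choose index sets
\[
\Lambda_1=K\Lambda\cap\mathbb Z^2,\qquad \Lambda_1\subseteq\Lambda_2\subseteq\{\mbf k\in\mathbb Z^2:|\mbf k|\le C_0K\},
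\]
so that $\Lambda_1$ has $|\Lambda_1|=(1+o(1))|\Lambda|K^2$ elements. The lifting of \cite{icip}, with the factor $j2\pi$ retained, is
\begin{equation}\label{eq:lift}
\T(\hat g)=\begin{bmatrix}\T_1(\hat g)\\ \T_2(\hat g)\end{bmatrix},\qquad
\T_i(\hat g)[\bs\ell,\mbf k]=j2\pi(\ell_i-k_i)\,\hat g[\bs\ell-\mbf k],\quad \bs\ell\in\Lambda_2,\ \mbf k\in\Lambda_1.
\end{equation}
It depends only on the coefficients in the window $\Gamma=\Lambda_2-\Lambda_1$. We identify a filter with the trigonometric polynomial $p$ that has the same coefficients. Then $\T(\hat g)p$ lists the Fourier coefficients of $p\,Dg$ on $\Lambda_2$.

\begin{defn}
Let $w(\mbf u)=2\max_{\bs\xi\in\Lambda}\bs\xi\cdot\mbf u$. The length of a rectifiable set $E$ with unit tangent $\bs\tau$, relative to the filter shape, is
\[
L(E)=\int_E w(\bs\tau)\,d\HH.
\]
\end{defn}

Each piece of an edge is thus weighted by the bandwidth of the filter along it. The unit disc gives $L=2\HH$, and the square $[-1,1]^2$ gives $L(E)=2\int_E(|dx|+|dy|)$.

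\subsection{Recovery from non-uniform Fourier samples}

Structured low-rank methods balance a fit to the samples against a penalty on the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of the lifting,
\begin{equation}
J_K(g)=\frac1{K^2}\sum_i\varphi_K\big(\sigma_i(\T(\hat g))\big).
\end{equation}
We consider four choices, where $\beta>0$ is fixed.
\begin{itemize}
\item[(R)] \emph{Rank:} $\varphi_K(\sigma)=\min(\sigma^2,\beta K)$. By the Eckart--Young theorem,
\[
K^2J_K(g)=\min_{\mbf X}\ \|\T(\hat g)-\mbf X\|_F^2+\beta K\rank\mbf X.
\]
\item[(L)] \emph{Log-determinant:} $\varphi_K(\sigma)=\epsilon\log(1+\sigma^2/\epsilon)$ with $\epsilon=\beta K/\log K$. This is the analogue of the Perona--Malik scaling in \cite{morini}.
\item[(N)] \emph{Nuclear norm:} $\varphi_K(\sigma)=\sigma$, as in \cite{icip}.
\item[(C)] \emph{Concave:} $\varphi_K(\sigma)=K\psi(\sigma/K)$, where $\psi:[0,\infty)\to[0,\infty)$ is concave, nondecreasing, not identically zero, and $O(s^q)$ at $0$ for some $q>0$. In this case only, we require that $\Lambda$ is the unit disc and $\Lambda_2=\Lambda_1$.
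\end{itemize}

\begin{defn}
For a bounded image $f\in BV$, set
\begin{align*}
\text{\rm(R), (L):}\quad J(f)&=|\Lambda|\int|\nabla f|^2\,d\mbf r+\beta L(S_f)\ \text{ if } f\in SBV,\ \text{ and } J(f)=\infty \text{ otherwise};\\
\text{\rm(N):}\quad J(f)&=|\Lambda|\,|Df|(\TT);\\
\text{\rm(C):}\quad J(f)&=\pi\psi'(0)\,|D^df|(\TT)+\int_{S_f}\theta([f])\,d\HH,\qquad \theta(s)=\int_{-1}^1\psi\big(2s\sqrt{1-t^2}\big)\,dt,
\end{align*}
with $\infty\cdot0=0$. For bounded $f\notin BV$ set $J(f)=\infty$. For unbounded $f$ set $J(f)=\sup_MJ(f^M)$, where $f^M$ is $f$ clipped to $[-M,M]$.
\end{defn}

The first functional is the Mumford--Shah energy and the second is total variation. For the Schatten penalty $J_K=K^{-1-p}\sum_i\sigma_i^p$ with $0<p<1$, the third is a multiple of $\int_{S_f}[f]^p\,d\HH$ on piecewise constant images, and is infinite on all other bounded images.

Our main theorem says that $J_K$ $\Gamma$-converges to $J$ in both the weak and the strong topology of $L^2$, that is, in the sense of Mosco.

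\begin{thm}\label{thm:main}
In each of the cases {\rm(R), (L), (N), (C)}, the following hold for every image $f$ as $K\to\infty$.
\begin{itemize}
\item[(i)] If $g_K\to f$ weakly in $L^2$, then $\liminf J_K(g_K)\ge J(f)$. The same holds along any subsequence of the integers $K$.
\item[(ii)] There are images $g_K\to f$ in the $L^2$ norm with $J_K(g_K)\to J(f)$.
\end{itemize}
\end{thm}

Part (i) is proved in Section \ref{sec:lower} and part (ii) in Section \ref{sec:upper}. We first draw two consequences. The first describes the reconstruction with no assumption on the sampling pattern, the noise, or the true image.

\begin{cor}\label{cor:min}
Fix $\Theta\subseteq\mathbb Z^2$, data $b\in\ell^2(\Theta)$, and $\lambda,M_0>0$. Let $g_K$ solve
\begin{equation}\label{eq:prog}
\text{\rm minimize}\ \sum_{\mbf k\in\Theta}|\hat g[\mbf k]-b[\mbf k]|^2+\lambda J_K(g)\quad\text{\rm subject to}\quad\|g\|_2\le M_0.
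\end{equation}
Then every weak cluster point of $(g_K)$ solves \eqref{eq:prog} with $J$ in place of $J_K$, and the optimal values converge. In case {\rm(N)} the data term may be replaced by the constraint $\hat g=b$ on $\Theta$, provided $\Theta$ is finite and some image of norm less than $M_0$ satisfies it.
\end{cor}

\begin{proof}
The ball is weakly compact and $J_K$ is weakly continuous. The data term is norm continuous and weakly lower semicontinuous. So minimizers exist, and the claim follows from Theorem \ref{thm:main} once the sequence in (ii), for a feasible $f$, is made feasible. To do this, multiply it by $\min(1,M_0/\|g_K\|_2)$, which tends to $1$ and does not increase $J_K$.

With equality constraints, first correct the coefficients on $\Theta\cup-\Theta$ by $o(1)$. Then take a convex combination, with weight $o(1)$, with the least-norm interpolant, which is a trigonometric polynomial of norm less than $M_0$. Both steps cost $o(1)$, since in case (N) $J_K$ is a seminorm with $J_K(p)\le C\|\nabla p\|_2$.
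\end{proof}

The second consequence supplies the missing direction of Kronecker's theorem. For scale, note that $\|\T(\hat g)\|_F$ is of order $K$ for any fixed smooth nonconstant $g$.

\begin{cor}\label{cor:kron}
For a bounded image $f$, let $\mathcal R(f)$ be the infimum of $\liminf K^{-1}\rank\mbf X_K$ over all images $g_K\to f$ weakly and all matrices $\mbf X_K$ with $\|\T(\hat g_K)-\mbf X_K\|_F=o(K)$. Then $\mathcal R(f)=L(S_f)$ if $f$ is piecewise constant, and $\mathcal R(f)=\infty$ otherwise.
\end{cor}

\begin{proof}
Part (i) in case (R) gives $J(f)\le\beta\mathcal R(f)$ for every $\beta>0$. If $\mathcal R(f)<\infty$, this forces $f\in SBV$, $L(S_f)\le\mathcal R(f)$ and, as $\beta\to0$, $\nabla f=0$.

Conversely, let $f$ be piecewise constant with $L(S_f)<\infty$. Take $g_K$ from (ii) with $\beta=1$, and let $\mbf X_K$ attain the minimum in (R). Put $x_K=K^{-2}\|\T(\hat g_K)-\mbf X_K\|_F^2$ and $y_K=K^{-1}\rank\mbf X_K$. Then $x_K+y_K\to L(S_f)$, while (i) with $\beta=2$ gives $\liminf(x_K+2y_K)\ge2L(S_f)$. Hence $y_K\to L(S_f)$ and $x_K\to0$.
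\end{proof}

\subsection{Diagonal blocks of $\T(\hat g)$ and the lower bound}\label{sec:lower}

Throughout this section $g_K\to f$ weakly, so $\|g_K\|_2$ is bounded. Passing to a subsequence, we may assume $J_K(g_K)\to J_*<\infty$, and we must show $J_*\ge J(f)$. Constants $c,C>0$ are independent of $K$, and $\negl$ means $O(K^{-N})$ for every $N$. We use the fact that the nuclear norm $\|\cdot\|_*$ of a matrix is at least the sum of the nuclear norms of its diagonal blocks \cite{bhatia}.

To treat all four penalties together, call $(h,B)$ a \emph{minorant} if $B\ge0$, $h(s)=\sum_n\alpha_n\min(s,t_n)$ is a nonempty finite sum with $\alpha_n,t_n>0$, and
\begin{equation}\label{eq:minorant}
\varphi_K(\sigma)\ge Kh(\sigma/K)-B\qquad\text{for all $\sigma\ge0$ and all large $K$.}
\end{equation}
In case (N) we use $B=0$ and $h(s)=\min(s,t)$. In case (C) we use $B=0$ and the piecewise linear interpolants of $\psi$ on the grids $2^{-n}\mathbb Z\cap[0,n]$, continued as constants. These increase to $\psi$, and $h'(0)$ increases to $\psi'(0)$. In cases (R) and (L) we use
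\begin{equation}\label{eq:msminorant}
h(s)=\min(2\alpha s,\beta'),\qquad \alpha>0,\quad 0<\beta'<\beta,\quad B>\alpha^2.
\end{equation}
For (R), \eqref{eq:minorant} follows from $\sigma^2\ge2\alpha\sigma-\alpha^2$. For (L), write $\beta'=(1-2\eta)\beta$ and let $K$ be large. If $\sigma\le K^{1/8}$, then $\varphi_K(\sigma)\ge\sigma^2-\sigma^4/(2\epsilon)=\sigma^2-o(1)$. If $K^{1/8}\le\sigma\le K^{1-\eta}$, then $\varphi_K(\sigma)\ge\frac12\min(\sigma^2,\epsilon)\ge2\alpha\sigma$. If $\sigma\ge K^{1-\eta}$, then $\varphi_K(\sigma)\ge\epsilon\log K^{1-2\eta}=\beta'K$.

For a unit vector $\mbf v$, let $m_{\mbf v}(z)$ be the length of the chord $\{\bs\xi\in\Lambda:\bs\xi\cdot\mbf v=z\}$. This function is even, and concave on its support. Let $n_{\mbf v}(\rho)$ be the length of the interval $\{z:m_{\mbf v}(z)>\rho\}$. Then $n_{\mbf v}$ is bounded, is positive exactly on $[0,m_{\mbf v}(0))$, and has integral $|\Lambda|$. To $\mbf v$ and $h$ we associate
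\begin{equation}\label{eq:H}
H(s)=\int_0^\infty h\big(s\,n_{\mbf v}(\rho)\big)\,d\rho.
\end{equation}
This function is nondecreasing, concave, and linear near $0$, with slope $H'(0)=|\Lambda|h'(0)$.

A \emph{cell} with direction $\mbf v$ is a rectangle $Q=\{\mbf r_0+x\mbf v^\perp+y\mbf v:0<x<a,\ 0<y<b\}$ of diameter less than $1/2$. We use $(x,y)$ as coordinates on it. It is \emph{regular} if $0$ and $b$ are Lebesgue points of the map $y\mapsto f(\cdot,y)\in L^1(0,a)$. We then write $\Delta_Q(x)=f(x,b)-f(x,0)$. The next proposition is the heart of the proof.

\begin{prop}\label{prop:cells}
For any finite family of disjoint regular cells, each with its own direction and its own minorant,
\begin{equation}\label{eq:cells}
J_*\ge\sum_Q\Big(\int_0^aH(|\Delta_Q(x)|)\,dx-B|\Lambda||Q|\Big).
\end{equation}
\end{prop}

We need two lemmas. The first upgrades weak convergence, using a resolvent to suppress the large singular values. Let $\mbf P$ be the orthogonal projection onto the frequencies $\Lambda_1$, and let $\mbf M(g)=(\hat g[\bs\ell-\mbf k])_{\bs\ell,\mbf k\in\Lambda_1}$ be the matrix of $\mbf Pg\mbf P$.

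\begin{lem}\label{lem:compact}
$\|\mbf M(g_K-f)\|_*=o(K^2)$.
\end{lem}

\begin{proof}
For any $u\in L^2$ we have $\|\mbf M(u)\|_F\le|\Lambda_1|^{1/2}\|u\|_2$, and hence $\|\mbf M(u)\|_*\le|\Lambda_1|\|u\|_2$. In particular the Hermitian matrix $\mbf M=\mbf M(g_K)$ has $\|\mbf M\|_F\le CK$. Write $\sigma_i=\sigma_i(\T(\hat g_K))$. Any one minorant gives $\sum_i\min(\sigma_i,K)\le CK^2$.

For a unit vector $\mbf v$ let $\mbf D=\operatorname{diag}(j2\pi\mbf k\cdot\mbf v)_{\mbf k\in\Lambda_1}$. By \eqref{eq:lift}, the commutator $[\mbf D,\mbf M]$ is a contraction times $\T(\hat g_K)$. The resolvent $\mbf Y=(\mbf M-j\mbf I)^{-1}$ has operator norm at most $1$, and $[\mbf D,\mbf Y]=-\mbf Y[\mbf D,\mbf M]\mbf Y$. Therefore
\[
\sigma_i([\mbf D,\mbf Y])\le\min(\sigma_i,2\|\mbf D\|)\le C\min(\sigma_i,K),\qquad\text{so}\qquad\|[\mbf D,\mbf Y]\|_*\le CK^2.
\]
Let a subscript $s>0$ denote conjugation by the unitary matrix $e^{s\mbf D}$. Then $\mbf M_s=\mbf M(g_K(\cdot+s\mbf v))$, and integrating in $s$ gives $\|\mbf Y_s-\mbf Y\|_*\le CsK^2$. Moreover
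\[
\mbf M_s-\mbf M=(\mbf M_s-j\mbf I)(\mbf Y-\mbf Y_s)(\mbf M-j\mbf I).
\]
H\"older's inequality for the Schatten quasi-norms $\|\cdot\|_{S_p}$, with exponents $2,1,2$, yields $\|\mbf M_s-\mbf M\|_{S_{1/2}}\le CsK^4$. Interpolating,
\[
\|\mbf M_s-\mbf M\|_*\le\|\mbf M_s-\mbf M\|_{S_{1/2}}^{1/3}\,\|\mbf M_s-\mbf M\|_F^{2/3}\le Cs^{1/3}K^2.
\]
If $\kappa$ is a smooth probability density supported within distance $s$ of $\mbf 0$, averaging gives $\|\mbf M(g_K-\kappa*g_K)\|_*\le Cs^{1/3}K^2$. Since $\kappa*g_K\to\kappa*f$ in norm,
\[
\limsup K^{-2}\|\mbf M(g_K-f)\|_*\le Cs^{1/3}+|\Lambda|\,\|\kappa*f-f\|_2.
\]
Now let $s\to0$.
\end{proof}

The second lemma bounds a concave function of the singular values from below using only diagonal blocks. The conjugate partition enters as it does in the Gale--Ryser theorem \cite{ryser}.

\begin{lem}\label{lem:blocks}
Let $\mbf A$ be a square matrix with diagonal blocks $\mbf A_l$ of size $m_l\times m_l$, and set $n_i=\#\{l:m_l\ge i\}$. For all $s\in\mathbb R$ and $t>0$,
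\[
\sum_i\min(\sigma_i(\mbf A),t)\ge\sum_{i\ge1}\min(|s|n_i,t)-\sum_l\|\mbf A_l-s\mbf I\|_*.
\]
\end{lem}

\begin{proof}
Let $r$ be the number of singular values above $t$, and let $\mbf X$ be the best rank-$r$ approximation of $\mbf A$. The left side equals $rt+\|\mbf A-\mbf X\|_*$, which is at least $rt+\sum_l\|\mbf A_l-\mbf X_l\|_*$. The diagonal block $\mbf X_l$ has a kernel of dimension at least $(m_l-r)_+$, so $\|s\mbf I-\mbf X_l\|_*\ge|s|(m_l-r)_+$. The claim follows from the triangle inequality and the identity $\sum_l(m_l-r)_+=\sum_{i>r}n_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cells}]
\emph{Step 1: separating the cells.} Fix $0<\eta<1$, and for each cell fix $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$. Let $\Omega_Q$ be the set of points $\bs\omega=(i/a)\mbf v^\perp+(l/b)\mbf v$, with $i,l\in\mathbb Z$, that lie in $(1-\eta)K\Lambda$. For large $K$ we have $|\Omega_Q|\le|\Lambda||Q|K^2$. Put
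\[
\phi_{\bs\omega}=|Q|^{-1/2}\,\chi\,e^{j2\pi(ix/a+ly/b)},\qquad\bs\omega\in\Omega_Q,
\]
extended by zero outside $Q$. The exponentials are orthogonal on $Q$, and the cells are disjoint. Hence the operator $\mbf W$ whose columns are all the $\phi_{\bs\omega}$, over all cells, is a contraction. So is the operator $\widetilde{\mbf W}$ whose columns are the vector fields $\phi_{\bs\omega}\mbf v$.

The Fourier coefficient of $\phi_{\bs\omega}$ at $\mbf k$ decays faster than any power of $|\mbf k-\bs\omega|$, and $|\mbf k-\bs\omega|\ge c(K+|\mbf k|)$ for $\mbf k\notin\Lambda_1$. Thus
\begin{equation}\label{eq:leak}
\|\phi_{\bs\omega}-\mbf P\phi_{\bs\omega}\|_{C^1}=\negl,\qquad\text{uniformly in }\bs\omega.
\end{equation}
For filters $p,q$ on $\Lambda_1$ we have $\langle\T(\hat g_K)p,\,q\mbf v\rangle=-\int g_K\,\partial_{\mbf v}(p\bar q)$. By \eqref{eq:leak}, the compression $(\mbf P\widetilde{\mbf W})^*\T(\hat g_K)\mbf P\mbf W$ therefore differs by $\negl$ from the direct sum of the matrices
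\[
\mbf A^Q[\bs\omega,\bs\omega']=-\int g_K\,\partial_{\mbf v}\big(\phi_{\bs\omega'}\overline{\phi_{\bs\omega}}\big),\qquad\bs\omega,\bs\omega'\in\Omega_Q.
\]
So the $i$th singular value of this direct sum is at most $\sigma_i(\T(\hat g_K))+\negl$. For each $i$, apply \eqref{eq:minorant} with the minorant of the cell to which that singular value belongs. Since $h$ is nondecreasing and Lipschitz,
\begin{equation}\label{eq:split}
J_K(g_K)\ge\sum_Q\Big(\frac1K\sum_ih\big(\sigma_i(\mbf A^Q)/K\big)-B|\Lambda||Q|\Big)-o(1).
\end{equation}

\emph{Step 2: the diagonal blocks of one cell.} Group $\Omega_Q$ according to $l$, and let $\mbf A_l$, of size $m_l$, be the resulting diagonal blocks of $\mbf A^Q$. Within a group the exponentials in $y$ cancel, so $\partial_{\mbf v}$ falls only on $\chi^2$. Hence the $\mbf A_l$ are also the diagonal blocks of $-2(\mbf W'_Q)^*g_K\mbf W_Q$. Here $\mbf W_Q$ consists of the columns of $\mbf W$ that belong to $Q$, and $\mbf W'_Q$ is defined like $\mbf W_Q$ with $\partial_{\mbf v}\chi$ in place of $\chi$. The operator $\mbf W_Q'$ has bounded norm and its columns satisfy \eqref{eq:leak}. By Lemma \ref{lem:compact}, replacing $g_K$ by $f$ thus changes the blocks by $o(K^2)$ in total nuclear norm.

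After this replacement, the $l$th block is the $m_l\times m_l$ Toeplitz matrix with symbol $\Delta_\chi/b$ on $[0,a]$, where
\[
\Delta_\chi(x)=-\int_0^bf\,\partial_y(\chi^2)\,dy.
\]
An $m\times m$ Toeplitz matrix with symbol $u$ is an average of rank-one matrices, so its nuclear norm is at most $(m/a)\int_0^a|u|$. Since $\sum_lm_l\le|\Lambda|abK^2$, every real $s$ satisfies
\begin{equation}\label{eq:blockerr}
\sum_l\Big\|\mbf A_l-\frac sb\mbf I\Big\|_*\le K^2|\Lambda|\,\|\Delta_\chi-s\|_{L^1(0,a)}+o(K^2).
\end{equation}

\emph{Step 3: counting.} Let $m^\eta$ and $n^\eta$ be the functions $m_{\mbf v}$ and $n_{\mbf v}$ for the body $(1-\eta)\Lambda$. Counting integers in intervals gives
\[
m_l\ge aK\,m^\eta\Big(\frac l{bK}\Big)-1,\qquad n_i\ge bK\,n^\eta\Big(\frac{i+1}{aK}\Big)-1.
\]
Riemann sums of the monotone function $h(|s|n^\eta)$ then yield
\[
\liminf\frac1K\sum_ih\Big(\frac{|s|n_i}{bK}\Big)\ge a\int_0^\infty h\big(|s|n^\eta(\rho)\big)\,d\rho=a(1-\eta)H\big((1-\eta)|s|\big).
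\]
Apply Lemma \ref{lem:blocks} with $s/b$ and $t_nK$, multiply by $\alpha_n/K^2$, and sum over $n$. With \eqref{eq:blockerr} we obtain
\[
\liminf\frac1K\sum_ih\big(\sigma_i(\mbf A^Q)/K\big)\ge a(1-\eta)H\big((1-\eta)|s|\big)-H'(0)\|\Delta_\chi-s\|_{L^1}.
\]
Insert this in \eqref{eq:split} and let $\eta\to0$. Next take $\chi=\chi_1(x)\chi_2(y)$, where each factor equals $1$ except within distance $\delta$ of the endpoints and has slope $O(1/\delta)$. By regularity, $\Delta_\chi\to\Delta_Q$ in $L^1$ as $\delta\to0$. Since $H$ is $H'(0)$-Lipschitz, we get \eqref{eq:cells} up to the error
\[
2\sum_QH'(0)\|\Delta_Q-s_Q\|_{L^1},
\]
for any constants $s_Q$. Finally, apply this to the family obtained by cutting each cell into $N$ regular cells of width $a/N$, with $s_Q$ the mean of $\Delta_Q$ on each. The right side of \eqref{eq:cells} is unchanged, and the error tends to zero as $N\to\infty$.
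\end{proof}

The passage from cells to $J$ uses the standard slicing and supremum-of-measures arguments for free discontinuity problems \cite{gobbino,braides}.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Fix $M$ and put $u=f^M$. It suffices to show $J_*\ge J(u)$. Take finitely many disjoint open sets $U$ of diameter less than $1/4$, each with its own triple $(\mbf v,h,B)$. For each $U$, use the squares that lie in $U$ from a grid of spacing $\delta$ aligned with $\mbf v$. They are regular for almost every shift of the grid along $\mbf v$. Average \eqref{eq:cells} over these shifts. Since clipping decreases increments,
\begin{equation}\label{eq:diff}
J_*\ge\sum_U\Big(\frac1\delta\int_{U_\delta}H\big(|u(\mbf r+\delta\mbf v)-u(\mbf r)|\big)\,d\mbf r-B|\Lambda||U|\Big),
\end{equation}
where $U_\delta=\{\mbf r:\operatorname{dist}(\mbf r,U^c)>2\delta\}$. On $[0,2M]$ we have $H(s)\ge cs$. So the difference quotients of $u$ are locally bounded in $L^1$, and $u\in BV$.

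Consider a line in direction $\mbf v$. Let $I$ be its intersection with $U$, and suppose the restriction $\tilde u$ of $u$ to $I$ has bounded variation. We claim that
\begin{equation}\label{eq:oned}
\liminf_{\delta\to0}\frac1\delta\int_{I\cap U_\delta}H\big(|\tilde u(y+\delta)-\tilde u(y)|\big)\,dy\ge H'(0)|D^d\tilde u|(I)+\sum_{S_{\tilde u}}H([\tilde u]).
\end{equation}
Let $H$ be linear on $[0,s_0]$, and let $Z$ be the finite set of jumps of height at least $s_0/2$. For $z\in Z$, the interval $(z-\delta,z)$ contributes $H([\tilde u](z))$ in the limit. On an open set $I'$ with compact closure in $I\setminus Z$, the increments are at most $s_0$ for small $\delta$. So $I'$ contributes at least $H'(0)|D\tilde u|(I')$, by lower semicontinuity of the variation. Exhausting $I\setminus Z$ proves \eqref{eq:oned}.

By the slicing theorem \cite[Section 3.11]{afp}, almost every restriction has bounded variation, and the two terms on the right of \eqref{eq:oned} integrate over the lines to $H'(0)|D^du\cdot\mbf v|(U)$ and $\int_{S_u\cap U}H([u])|\bs\nu\cdot\mbf v|\,d\HH$. Fatou's lemma turns \eqref{eq:diff} into $J_*\ge\sum_U\mathfrak m_{\mbf v,h,B}(U)$, with the finite signed measures
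\[
\mathfrak m_{\mbf v,h,B}=|\Lambda|\big(h'(0)|\nabla u\cdot\mbf v|-B\big)\,d\mbf r+|\Lambda|h'(0)\,|D^cu\cdot\mbf v|+H([u])\,|\bs\nu\cdot\mbf v|\,\HH|_{S_u}.
\]
The inequality extends to disjoint Borel sets: cut them into small pieces, approximate these from inside by compact sets, and take small disjoint neighborhoods. By monotone convergence, $J_*$ is therefore at least the integral of the pointwise supremum of the densities of any countable family of these measures. We let $\mbf v$ and the parameters of the minorants run over countable dense sets. The three parts are mutually singular, so the supremum is computed separately on each.

In cases (R) and (L), use \eqref{eq:msminorant}. The first part gives $|\Lambda|\sup_\alpha(2\alpha|\nabla u|-\alpha^2)=|\Lambda||\nabla u|^2$. The second is infinite unless $D^cu=0$. In the third, $H([u])\to\beta'm_{\mbf v}(0)$ as $\alpha\to\infty$. The point $\bs\xi=\frac12m_{\mbf v}(0)\mbf v^\perp$ traces out $\partial\Lambda$ as $\mbf v$ turns, so
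\[
\sup_{\mbf v}m_{\mbf v}(0)|\bs\nu\cdot\mbf v|=\sup_{\bs\xi\in\partial\Lambda}2|\bs\xi\cdot\bs\tau|=w(\bs\tau).
\]
Hence $J_*\ge J(u)$.

In case (N), $h'(0)=1$ and $H(s)\to|\Lambda|s$ as $t\to\infty$, which gives $J_*\ge|\Lambda||Du|(\TT)$. In case (C), $n_{\mbf v}(\rho)=2\sqrt{1-\rho^2/4}$ on $[0,2]$ for every $\mbf v$. Thus $H\uparrow\theta$ and $|\Lambda|h'(0)\uparrow\pi\psi'(0)$, which again gives $J_*\ge J(u)$.
\end{proof}

\subsection{Approximate annihilating filters and the upper bound}\label{sec:upper}

A general curve admits no exact annihilating filter, but it admits many approximate ones. The following count is a version of the time--bandwidth principle of Landau and Pollak \cite{landau}.

\begin{lem}\label{lem:annih}
Let $\bs\gamma:\mathbb R\to\mathbb R^2$ be smooth, let $\Lambda'\subset\mathbb R^2$ be bounded, and let $I$ be a bounded interval that contains $\bs\xi\cdot\bs\gamma'(t)$ for all $\bs\xi\in\Lambda'$ and $t\in[0,\ell]$. Fix $\eta>0$. For large $K$, the trigonometric polynomials with frequencies in $K\Lambda'$ have a subspace $V$ of codimension at most $K(\ell|I|+\eta)$ such that
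\[
\sup_{t\in[0,\ell]}|p(\bs\gamma(t))|\le\negl\,\|p\|_2\qquad\text{for all }p\in V.
\]
Consequently, if $E$ is a finite union of points and smoothly parametrized simple arcs that overlap in finitely many points, then the filters on $\Lambda_1$ have a subspace of codimension at most $K(L(E)+\eta)$ on which $\sup_E|p|\le\negl\|p\|_2$.
\end{lem}

\begin{proof}
Given $\eta'>0$, choose $0<\delta<\eta'$ so that $\bs\xi\cdot\bs\gamma'(t)$ stays within $\eta'$ of $I$ on $[-\delta,\ell+\delta]$. Let $\zeta$ be a smooth cutoff supported inside this interval and equal to $1$ on $[0,\ell]$. Expand $\zeta\cdot(p\circ\bs\gamma)$ in a Fourier series of period $\ell+2\delta$. Define $V$ by the vanishing of the coefficients whose frequencies lie within $2\eta'K$ of $KI$. This imposes at most $K(\ell+2\delta)(|I|+4\eta')+1$ conditions, which is within the stated bound for small $\eta'$.

At any other frequency $\omega$, and for $\mbf k\in K\Lambda'$, the phase $\mbf k\cdot\bs\gamma(t)-\omega t$ has first derivative of modulus at least $c(K+|\omega|)$ and higher derivatives $O(K)$. Repeated integration by parts bounds the coefficient by $C_N(K+|\omega|)^{-N}\sum_{\mbf k}|\hat p[\mbf k]|$ for every $N$. Sum over $\omega$ and use $\sum_{\mbf k}|\hat p[\mbf k]|\le CK\|p\|_2$.

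For the last statement, cut the arcs into short pieces and intersect the subspaces. On each piece we may take $|I|=\max w(\bs\gamma')$, so $\sum\ell|I|$ is a Riemann sum for $L(E)$. Each isolated point costs one more condition.
\end{proof}

We also need polygonal approximations. We use the following special case of a theorem of Conti, Focardi and Iurlano \cite[Theorem 1.1, Corollaries 2.1 and 2.2]{cfi}. Let $\Sigma(u)$ denote either $L(S_u)$ or $\int_{S_u}\theta([u])\,d\HH$.

\begin{quote}
\emph{Let $u$ be a bounded $SBV$ function on an open square, with $\nabla u\in L^2$ and $\HH(S_u)<\infty$. There are functions $u_n$, affine on each triangle of a locally finite triangulation of the plane, with $u_n\to u$ in $L^1$, $\nabla u_n\to\nabla u$ in $L^2$ and $\Sigma(u_n)\to\Sigma(u)$. If $\nabla u=0$, then $\nabla u_n=0$.}
\end{quote}

\begin{lem}\label{lem:dense}
Let $f\in SBV(\TT)$ be bounded, with $\nabla f\in L^2$ and $\HH(S_f)<\infty$. There are images $f_n$, polynomial on each piece of a finite polygonal partition, with $f_n\to f$ and $\nabla f_n\to\nabla f$ in $L^2$ and $\limsup\Sigma(f_n)\le\Sigma(f)$. If $\nabla f=0$, the $f_n$ can be taken piecewise affine.
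\end{lem}

\begin{proof}
After a translation, $S_f$ has no length on the boundary of $[0,1]^2$. Apply the quoted result to the periodic extension $u$ of $f$ on $(-\delta,1+\delta)^2$. Clip the $u_n$ at $\pm(\|f\|_\infty+1)$. This does not increase $\Sigma$, preserves the convergence of the gradients, and gives $u_n\to u$ in $L^2$.

Let $\zeta\ge0$ be continuous, piecewise affine and supported in this square, with integer translates that sum to $1$. For instance, add the hat functions of a fine periodic triangulation over the nodes in $[0,1)^2$. Let $f_n$ be the periodization of $\zeta u_n$. Then $f_n\to f$ and $\nabla f_n\to\nabla f$ in $L^2$. Also $\Sigma(f_n)\le\Sigma(u_n)$, since $\theta$ is nondecreasing and subadditive. Finally $\Sigma(u)\to\Sigma(f)$ as $\delta\to0$, so a diagonal sequence has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
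Let $J^+(f)$ be the infimum of $\limsup J_K(g_K)$ over sequences $g_K\to f$ in norm. By a diagonal argument, the infimum is attained and $J^+$ is lower semicontinuous on $L^2$. In view of (i), it suffices to show $J^+\le J$. Since $f^M\to f$, we may assume that $f$ is bounded and $J(f)<\infty$.

\emph{Cases (R) and (L).} By Lemma \ref{lem:dense} we may assume that $S_f$ is, up to finitely many points, a finite union of segments. Let $V$ be the subspace given by Lemma \ref{lem:annih} for these segments, $r$ its codimension, and $\bs\Pi$ the orthogonal projection onto it. On $V$ the jump part of $Df$ contributes $\negl$ to $\T(\hat f)$. The part $\nabla f$ gives a matrix whose columns have norm at most $\|\nabla f\|_2$. As $\T(\hat f)(\mbf I-\bs\Pi)$ has rank at most $r$,
\[
\sum_{i>r}\sigma_i^2\le\|\T(\hat f)\bs\Pi\|_F^2\le|\Lambda_1|\int|\nabla f|^2\,d\mbf r+o(1).
\]
By \eqref{eq:lift}, $\sigma_1\le CK\|f\|_\infty$. Both penalties satisfy $\varphi_K(\sigma)\le\sigma^2$ and $\varphi_K(CK)\le(\beta+o(1))K$. Hence $\limsup J_K(f)\le J(f)+\beta\eta$, where $\eta>0$ is arbitrary.

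\emph{Case (N).} The Fej\'er means of $f$ converge in $L^2$ and have no larger variation, so we may assume that $f$ is a trigonometric polynomial. Then $\T(\hat f)$ has nonzero rows at only $(1+o(1))|\Lambda_1|$ indices $\bs\ell$. On those rows it is the integral over $\mbf r$ of the rank-one matrices $(\partial_if\,\overline{e_{\bs\ell}}\,e_{\mbf k})(\mbf r)$. Thus $\|\T(\hat f)\|_*\le(1+o(1))|\Lambda_1|\int|\nabla f|$.

\emph{Case (C).} We first reduce to images that are constant on polygons. For bounded $u\in BV$ and $\delta>0$, consider the quantizations $q_t=\delta\lfloor u/\delta+t\rfloor$, $0<t<1$, which satisfy $|q_t-u|\le\delta$. By the coarea formula, for almost every $t$ the image $q_t$ is piecewise constant with edges of finite length. We claim
\begin{equation}\label{eq:quant}
\int_0^1J(q_t)\,dt\le\frac{\theta(\delta)}\delta\,|D^du|(\TT)+\int_{S_u}\theta([u])\,d\HH.
\end{equation}
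Off $S_u$, use $\theta(n\delta)\le n\theta(\delta)$ and the coarea formula to get the first term. At a point of $S_u$, the jump of $q_t$ has mean $[u]$ over $t$, and Jensen's inequality gives the second.

Since $\theta(\delta)/\delta\le\theta'(0)=\pi\psi'(0)$, applying \eqref{eq:quant} to $f$ lets us assume that $f$ is piecewise constant with $\HH(S_f)<\infty$. Lemma \ref{lem:dense} then gives piecewise affine $f_n$ with $\nabla f_n\to0$, whose quantizations are constant on polygons. Apply \eqref{eq:quant} to $f_n$, let $n\to\infty$, and then let $\delta\to0$. This completes the reduction.

We now use Rotfel'd's inequality \cite[Chapter IV]{bhatia}: for $\psi$ concave and nondecreasing with $\psi(0)=0$, the map $\mbf X\mapsto\sum_i\psi(\sigma_i(\mbf X))$ is subadditive. Since $\T(\hat f)$ is a sum over segments, it suffices to treat one segment $S$, with length $\ell$, tangent $\bs\tau$ and jump $s$. It contributes $s\,\bs\nu\otimes\mbf Z^*\mbf Z$, where $\mbf Z$ restricts filters to $L^2(S)$. The nonzero singular values of this matrix are the nonzero eigenvalues of $s\mbf Z\mbf Z^*$.

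Partition $[-1,1]$ into intervals $I$, and the disc into the strips $\Lambda^I=\{\bs\xi\in\Lambda:\bs\xi\cdot\bs\tau\in I\}$. Splitting the columns of $\mbf Z$ accordingly gives $\mbf Z\mbf Z^*=\sum_I\mbf Z_I\mbf Z_I^*$. The trace of $\mbf Z_I\mbf Z_I^*$ is $(1+o(1))\ell|\Lambda^I|K^2$. By Lemma \ref{lem:annih}, all but $K(\ell|I|+\eta)$ of its $O(K^2)$ nonzero eigenvalues are $\negl$. These small eigenvalues contribute $o(1)$, because $\psi(s)=O(s^q)$. Apply Jensen's inequality to the others and Rotfel'd's inequality to the sum over $I$, and let $\eta\to0$. We get
\[
\limsup\frac1K\sum_i\psi\Big(\frac{s\,\sigma_i(\mbf Z\mbf Z^*)}K\Big)\le\ell\sum_I|I|\,\psi\Big(\frac{s|\Lambda^I|}{|I|}\Big).
\]
The right side tends to $\ell\,\theta(s)$ as the partition is refined. Summing over the segments gives $\limsup J_K(f)\le J(f)$.
\end{proof}

\section{EXAMPLE: BANDLIMITED EDGES}

We return to the setting of \cite{icip,tsp}. Let $\Lambda=[-1,1]^2$, and let the edge set $E$ be the zero set of a trigonometric polynomial $\mu_0$ whose Fourier support is a $(d_1+1)\times(d_2+1)$ rectangle. The rank formula of those papers gives
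\[
R=(2K+1)^2-(2K+1-d_1)(2K+1-d_2)=2K(d_1+d_2)+O(1).
\]
For the oval $\cos2\pi x+\cos2\pi y+1=0$ we have $R=8K$, whereas $L(E)=4$. By Lemma \ref{lem:annih}, asymptotically at least half of the first $R$ singular values are negligible. By Corollary \ref{cor:kron}, no approximation of the image brings the rank below $(4-o(1))K$.

This gap affects the recovery guarantees. They require a number of samples proportional to an incoherence measure $\rho$. Up to a normalization by $|\Lambda_1|$, $1/\rho$ is the maximum of $\sigma_{\min}(\mbf Z\mbf Z^*)$ over all choices of $R$ points $\mbf r_i\in E$, where $\mbf Z=(e_{\mbf k}(\mbf r_i))_{i\le R,\,\mbf k\in\Lambda_1}$.

\begin{cor}\label{cor:rho}
If $E$ lies in the open square $(0,1)^2$, then $\rho$ grows faster than every power of $K$. In particular, for large $K$ the sample bounds of \cite{icip,tsp} exceed $|\Gamma|$.
\end{cor}

\begin{proof}
By Puiseux's theorem, $E$ is a finite union of points and analytically parametrized arcs. A vertical line meets $E$ in at most $d_2$ points and a horizontal line in at most $d_1$. Such lines miss $E$ when they are close to the boundary of the square. Hence
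\[
L(E)=2\int_E(|dx|+|dy|)<2(d_1+d_2).
\]
For large $K$, Lemma \ref{lem:annih} thus gives a subspace of codimension less than $R$ on which $\mbf Z$ has norm $\negl$, for every choice of the points. So $\sigma_R(\mbf Z)=\negl$, uniformly in the points.
\end{proof}

\section{DISCUSSION AND CONCLUSION}

We identified the large-filter limits of structured low-rank penalties, without any hypothesis on the edge set. The rank and log-determinant penalties are approximations of the Mumford--Shah functional that use no pixel grid. They accept arbitrary rectifiable edges and smooth shading, and a circular filter makes them isotropic. For fixed data the nuclear norm gives total variation in the limit. In this regime, any lasting advantage over total variation must therefore come from non-convexity.

Several questions remain. Our results concern global minimizers and real-valued images, and they give no rate of convergence. Corollary \ref{cor:min} keeps the samples fixed as $K$ grows, so it does not decide exact recovery when their number grows with $K$. Likewise, Corollary \ref{cor:rho} limits the known guarantees, not the algorithm. Finally, for Schatten-$p$ penalties with $p<1$ we obtain the exact limit only for circular filters. A rectangular lifting contains one circular lifting as a submatrix and is contained in another, so its lower and upper $\Gamma$-limits lie between constant multiples of the circular limit. We do not know the exact energy in that case.

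\end{document}
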